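# Certifying regret in bandits with predicted context

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear contextual bandit of Guo, Xu and Murphy (2024), in which the agent sees only an unbiased prediction of the context and its error variance. Their regret bounds require the error never to change the best action, a condition on quantities that are never observed. We ask whether the agent can *certify* low regret, by reporting an upper confidence bound that remains valid when this condition fails. We show that it can, and we determine the minimax size of such a certificate up to constants. The rate is $T^{2/3}$ under a minimum eigenvalue condition, $T^{4/5}$ without one, and $T$ if the variance is unknown. Its dependence on the eigenvalue, the clipping probability and the accuracy of the variance is also sharp. The upper bound is attained by a gradient algorithm and a convex program. The $T^{2/3}$ and $T^{4/5}$ lower bounds persist, up to logarithms, when the errors are promised to be i.i.d.

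## 1 Introduction

In many applications of contextual bandits, the state that determines the reward is not available to the agent. A mobile health system, for example, may act on a user's stress level as predicted from sensors. Guo, Xu and Murphy (2024) model this by an unbiased prediction with known error variance and otherwise unknown distribution. Their algorithm `MEB` competes with an oracle that sees the true context. Its regret is $\tilde O(T^{2/3})$, or $\tilde O(\sqrt T)$ when all action probabilities are clipped away from zero.

These bounds assume that the prediction error never reverses the ranking of the actions. Without that assumption, every policy may have linear regret. An investigator cannot check it directly, because it involves the true contexts. For the same reason, the oracle's policy cannot be evaluated off-policy on the logged data. This raises the following question.

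> *Can an agent that never sees a true context establish, from its own data, that it did almost as well as an oracle that saw all of them?*

A small certificate of this kind would show that no better sensor or predictor could have improved the outcome by much.

**Our contributions.** We require the certificate to be valid with or without the small-error assumption, and we measure its worst-case expected size when the assumption holds. Let $\lambda$ be a lower bound on the eigenvalues of the second-moment matrix of the true contexts. For large $T$, the optimal size is as follows, up to constants.

| Side information | Standard benchmark | Benchmark clipped at $p_0$ |
|---|---|---|
| Known variance, $\lambda>0$ | $\lambda^{-1/3}T^{2/3}$ | $(\lambda p_0)^{-1/2}T^{1/2}$ |
| Known variance, $\lambda=0$ | $T^{4/5}$ | $p_0^{-1/4}T^{3/4}$ |
| Unknown variance | $T$ | $T$ |

An error $\Delta$ in the reported variance adds a term of exact order $T\Delta/\sqrt{\lambda+\Delta}$.

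Guo et al. ask whether $T^{2/3}$ is optimal. We show that both of their exponents are optimal for certified regret. Our algorithm also improves their regret bounds: it needs no eigenvalue condition, and when one holds it reduces $T^{2/3}/\lambda$ to $T^{2/3}/\lambda^{1/3}$.

### 1.1 Related work

**Decisions with noisy context.** Our model and the use of importance weights come from Guo et al. (2024). Guo and Xu (2026) prove asymptotic normality of weighted estimators in this model, for parameters defined by observable moment equations. The oracle's value is not such a parameter, and in general it is not identified. Kim et al. (2023) compete with a Bayesian oracle that sees only the noisy features. Liu and Ghassami (2026) and Opocher (2026) study offline treatment policies with mismeasured covariates.

**Certificates and inference.** Dann et al. (2019) introduce policy certificates, and Kong et al. (2020) estimate the optimal policy value. Both assume observed contexts. Asking for coverage on a large class and short length on a subclass is standard for honest confidence intervals (Low, 1997). Simchi-Levi and Wang (2023) study the trade-off between regret and estimation. To our knowledge, certificates against an oracle with unobserved contexts have not been studied.

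**Techniques.** Our certificate uses the upward bias of a noisy maximum, which is familiar from stochastic programming (Mak et al., 1999). It handles weak identification through moment residuals, in the spirit of Anderson and Rubin (1949). Variance-corrected online gradients are due to Cesa-Bianchi et al. (2011), and our additional gradient term resembles the regularizer of conservative Q-learning (Kumar et al., 2020). The lower bounds use the costly-observation argument of partial monitoring (Cesa-Bianchi et al., 2006). The construction for i.i.d. errors builds on the idea of Reiersøl (1950) of moving a Gaussian component between signal and error.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. Let $a^\pm=\max\{\pm a,0\}$ and $1/0=\infty$. Define
$$\psi_\lambda(\beta)=\frac{\beta}{\sqrt{\lambda+\beta}},\qquad \psi_\lambda(0)=0 .$$
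This function is increasing and subadditive in $\beta$, and $\psi_\lambda(k\beta)\le k\psi_\lambda(\beta)$ for $k\ge1$. It is within a factor $\sqrt2$ of $\min\{\sqrt\beta,\beta/\sqrt\lambda\}$.

## 2 Regret certificates for bandits with noisy context

### 2.1 Problem setting

The true contexts $x_1,\dots,x_T\in\mathbb R^d$ are fixed and unknown. At time $t$ the agent sees $\tilde x_t=x_t+\epsilon_t$. The error $\epsilon_t$ is independent of the history $\mathcal H_{t-1}$, with mean zero and covariance $\Sigma_t$. The agent draws $a_t\in\{0,1\}$ from $\pi_t=\pi_t(\cdot\mid\tilde x_t,\mathcal H_{t-1})$ and receives a reward with
$$\mathbb E[r_t\mid\mathcal H_{t-1},\tilde x_t,a_t]=\langle\theta_{a_t},x_t\rangle .$$
Write
$$\delta=\theta_1-\theta_0,\qquad m_t=\langle\delta,x_t\rangle,\qquad M_t=\frac1t\sum_{\tau\le t}x_\tau x_\tau^\top .$$

**Assumption 2.1 (Boundedness and reported variance).** We have $\tilde x_t,\theta_0,\theta_1\in\mathbb B$ and $|r_t|\le1$. The agent is given deterministic symmetric matrices $\hat\Sigma_t$ and a number $\Delta\in[0,1]$ with $\|\hat\Sigma_t-\Sigma_t\|\le\Delta$.

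Known variance is the case $\Delta=0$. Unknown variance is covered by $\Delta=1$, since $\hat\Sigma_t=0$ is then always a valid report.

**Assumption 2.2 (Eigenvalue).** $M_t\succeq\lambda I$ for all $t\ge\sqrt T$.

Necessarily $\lambda\le1/d$, and $\lambda=0$ imposes nothing. The corresponding assumption of Guo et al. implies ours with $\lambda=2\lambda_0/d$, where $\lambda_0$ is their constant.

**Assumption 2.3 (Small error).** For a constant $\rho\in(0,1)$, we have $|\langle\delta,\epsilon_t\rangle|\le\rho|m_t|$ almost surely for all $t$.

We measure violations of Assumption 2.3 by
$$v_t=\big(|\langle\delta,\epsilon_t\rangle|-\rho|m_t|\big)^+,\qquad V_T=\sum_t\mathbb Ev_t .$$

Fix $p_0\in[0,1/4]$, and require both the agent and the oracle to play each action with probability at least $p_0$. The standard setting is $p_0=0$. For $w=(w_0,w_1)$, let
$$h_w(x)=\tfrac12\langle w_0+w_1,x\rangle+\tfrac{1-2p_0}{2}\,|\langle w_1-w_0,x\rangle| .$$
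The oracle earns $h_\theta(x_t)$ at time $t$, so the regret is
$$\mathrm{Reg}=\sum_t\Big[h_\theta(x_t)-\sum_a\pi_t(a)\langle\theta_a,x_t\rangle\Big]=\sum_t\big[(1-p_0-\pi_t(1))m_t^++(\pi_t(1)-p_0)m_t^-\big].\tag{2.1}$$

**Definition 2.1.** Fix $\alpha\in(0,0.1]$. An algorithm that outputs a *certificate* $\hat R\ge0$ at time $T$ is *honest* on a class of instances if $\mathbb P(\mathrm{Reg}\le\hat R)\ge1-\alpha$ on every instance in the class. Unless stated otherwise, the class consists of all instances satisfying Assumption 2.1.

**Example 2.1.** In Example 2.1 of Guo et al., $x_t=\pm0.2$ uniformly, $\tilde x_t=\pm1$ is unbiased, and $(\theta_1,\theta_0)=(1,-1)$. Every policy has linear regret. Take rewards in $\{\pm1\}$. Since $\mathbb E[x_t\mid\tilde x_t]=0.04\,\tilde x_t$, the data have the same law as in a noiseless problem with parameters $\pm0.04$. Only the error variance tells these two problems apart.

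### 2.2 Certification using convexity

Since $h_w$ is convex and $\tilde x_t$ is unbiased, $\mathbb Eh_w(\tilde x_t)\ge h_w(x_t)$. Evaluating the oracle's value at the predicted contexts therefore overestimates it. Under Assumption 2.3 the error never crosses the kink of $h_\theta$, so equality holds at $w=\theta$.

We do not know $\theta$, and when $\lambda=0$ it need not be identified. However, the inequality is useful for every $w$ that predicts well on the *true* contexts. We can therefore minimize over all such $w$. Let
$$S_t=\tilde x_t\tilde x_t^\top-\hat\Sigma_t,\qquad y_{t,a}=\frac{1\{a_t=a\}\,r_t}{\pi_t(a)},\qquad \hat M_t=\frac1t\sum_{\tau\le t}S_\tau,\qquad \hat b_{t,a}=\frac1t\sum_{\tau\le t}y_{\tau,a}\tilde x_\tau .$$
Suppose that all action probabilities are at least a known $p\ge\max\{p_0,1/T\}$. Set
$$L_\alpha=\log(8/\alpha),\qquad \beta=\Delta+\frac{9L_\alpha}{\sqrt{pT}},\qquad \Lambda=\max\{\lambda_{\min}(\hat M_T),\beta\}.$$

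**Our proposed certificate** is
$$\hat R=\bigg[\min_{w\in\mathbb B^2}\Big\{\sum_th_w(\tilde x_t)+\frac T{\sqrt\Lambda}\sum_a\big(\|\hat M_Tw_a-\hat b_{T,a}\|+2\beta\big)\Big\}-\sum_tr_t+7\sqrt{L_\alpha T}\bigg]^+.\tag{2.2}$$
The minimization is a second-order cone program, and it uses neither $\lambda$ nor $\rho$. Put
$$\mathcal E_\lambda(p)=T\,\psi_\lambda\big(\Delta+(pT)^{-1/2}\big).$$

**Theorem 2.1.** *Let Assumption 2.1 hold, and consider any policy with $\pi_t(a)\ge p$ for all $t,a$.*

*(i) $\mathbb P(\mathrm{Reg}\le\hat R)\ge1-\alpha$.*

*(ii) With $\lambda_T=\lambda_{\min}(M_T)$ and a universal constant $C$,*
$$\mathbb E\hat R\le\mathbb E\,\mathrm{Reg}+V_T+CL_\alpha\,\mathcal E_{\lambda_T}(p).$$

The proof is in Appendix A. The theorem applies in particular to data collected by `MEB`, with $p=T^{-1/3}$ or $p=p_0$.

### 2.3 `DGD`: Online bandit algorithm with deflated gradients

A small certificate also requires small regret. When $\lambda=0$, an estimate can predict perfectly on the true contexts and still give a large weight to a direction containing only error. Acting greedily on $\tilde x_t$ then fails.

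Algorithm 1 corrects this by lowering the score of the greedy action in every round, whatever the reward. The added term is a subgradient of $\max_a\langle w_a,\tilde x_t\rangle$, so it performs the minimization of Section 2.2 online.

**Algorithm 1: `DGD` (Deflated Gradient Descent).**

**Input:** $\lambda$, $\Delta$, $(\hat\Sigma_t)$, and an exploration probability $p$ with $\max\{p_0,T^{-1/2}\}\le p\le1/2$.

1. Play uniformly at random for $n_0=\lceil\sqrt T\rceil$ rounds.
2. For $n=n_0,2n_0,4n_0,\dots$ with $n<T$:
   - Set $\beta_n=\Delta+3/\sqrt{pn}$, $\gamma_n=\psi_\lambda(\beta_n)$ and $\eta_n=1/(n(\lambda+\beta_n))$.
   - Restart from $w_{n+1,a}\in\arg\min_{w\in\mathbb B}\|\hat M_nw-\hat b_{n,a}\|$ for $a=0,1$.
   - For $t=n+1,\dots,\min\{2n,T\}$, play $\hat a_t\in\arg\max_a\langle w_{t,a},\tilde x_t\rangle$ with probability $1-p$, and the other action otherwise. Then update, for both $a$,
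$$g_{t,a}=S_tw_{t,a}-y_{t,a}\tilde x_t+\gamma_n1\{a=\hat a_t\}\tilde x_t,\qquad w_{t+1,a}=\mathrm{Proj}_{\mathbb B}(w_{t,a}-\eta_ng_{t,a}).$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies, for a universal constant $C$,*
$$\mathbb E\,\mathrm{Reg}\le2(p-p_0)T+\frac C{1-\rho}\big(V_T+\mathcal E_\lambda(p)\big).$$

Combining the two theorems gives the rate
$$\mathfrak R=\underbrace{\min\Big\{T^{4/5},\ \frac{T^{2/3}}{\lambda^{1/3}},\ \frac{T^{3/4}}{p_0^{1/4}},\ \sqrt{\frac T{\lambda p_0}}\Big\}}_{\mathfrak R_0}+\;T\psi_\lambda(\Delta).\tag{2.3}$$
Let $n_*=\min\{T^{4/5},\lambda^{-1/3}T^{2/3}\}$ and $n_1=\max\{p_0T,n_*\}$.

**Corollary 2.1.** *Let $T\ge32$. Algorithm 1 with $p=n_1/T$ and certificate (2.2) is honest. Under Assumptions 2.1 and 2.2, in every dimension,*
$$\mathbb E\,\mathrm{Reg}+\mathbb E\hat R\le\frac{C}{1-\rho}\,(L_\alpha\mathfrak R+V_T)$$
*for a universal constant $C$. Under Assumption 2.3, $V_T=0$.*

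Both proofs are in Appendix B. In our notation, the bounds of Guo et al. contain the terms $T^{2/3}/\lambda$, $\sqrt{T/p_0}/\lambda$ and $T\Delta/\lambda$, each of which is improved by (2.3). Their bounds hold with high probability and allow adaptive $\hat\Sigma_t$, whereas ours are in expectation.

### 2.4 Matching lower bounds

In this section, $c>0$ and $T_1$ depend only on $\rho$.

**Theorem 2.3.** *Let $T\ge T_1$, $4\le d\le T^{2/5}$, $\lambda\in[0,c/d]$, $p_0\in[0,1/4]$ and $\Delta\in[0,1]$. Every algorithm that is honest on the instances satisfying Assumptions 2.1 and 2.2 has*
$$\mathbb E\hat R\ge c\,\mathfrak R$$
*on some instance satisfying Assumptions 2.1–2.3.*

The proof, in Appendix C, compares a small-error problem with an alternative in which the prediction has the wrong sign in a fraction of order $\varepsilon$ of the rounds. The two problems have exactly the same error covariance, the same law of predictions, and the same observed rewards for the apparently better action. They differ only in the rewards of the clearly worse action, and only by $O(\varepsilon\max\{\varepsilon,\sqrt\lambda\})$.

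Unlike the usual minimax bandit constructions, this one does not need nearly tied actions.

**Corollary 2.2.** *Let $\Delta=0$. There is a fixed four-dimensional distribution of i.i.d. rounds, satisfying Assumption 2.3 and $|m_t|\ge1/8$, on which every honest algorithm has, for $T\ge T_1$,*
$$\mathbb E\hat R\ge\frac{c\,T}{\sqrt{1+p_0T+\mathbb E\,\mathrm{Reg}}}.$$

In the standard setting, an algorithm with $O(\sqrt T)$ regret on this distribution can therefore certify no better than $T^{3/4}$. One with logarithmic regret can certify no better than $T/\sqrt{\log T}$.

In the construction above, the shape of the error distribution depends on the true context. The next result shows that the exponents do not rely on this freedom (proof in Appendix D).

**Theorem 2.4.** *Let $\Delta=0$, $T\ge T_1$, $3\le d\le T^{2/5}$ and $\lambda\le c/(d\log^2T)$. Consider the instances that satisfy Assumptions 2.1 and 2.2 and have i.i.d. errors. Every algorithm that is honest on this class has $\mathbb E\hat R\ge c\,\mathfrak R_0/\log^7T$ on some member that satisfies Assumption 2.3.*

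## 3 Discussion and conclusions

Regret against an oracle with unobserved contexts can be certified from unbiased predictions and their variance, and (2.3) is the minimax size of the certificate. Each ingredient of `MEB` has a necessary role in this task. Without the variance, the certificate is linear in $T$. Without the eigenvalue condition, its exponent increases. Without repeated plays of a clearly inferior action, rare reversals of the best action cannot be excluded.

**Limitations and future directions.** Our lower bounds concern certified regret and do not determine the minimax regret of an agent that simply trusts Assumption 2.3. We treat two actions, and leave open the sharp dependence on the number of actions. Finally, the certificate relies on unbiased predictions and linear rewards, and we do not claim that it is the tightest possible when $V_T$ is linear in $T$.

## Appendix A. Analysis of the proposed certificate

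Unbiasedness and importance weighting give
$$\mathbb E[S_t\mid\mathcal H_{t-1}]=x_tx_t^\top+\Sigma_t-\hat\Sigma_t,\qquad \mathbb E[y_{t,a}\tilde x_t\mid\mathcal H_{t-1}]=x_tx_t^\top\theta_a.\tag{A.1}$$
Let $Z_t=\|\hat M_t-M_t\|+\sum_a\|\hat b_{t,a}-M_t\theta_a\|$.

**Lemma A.1.** *If all action probabilities are at least $p$, then $(\mathbb EZ_t^2)^{1/2}\le\Delta+3/\sqrt{pt}$. If also $pt\ge1$ and $L\ge1$, then $\mathbb P(Z_t>\Delta+9L/\sqrt{pt})\le6e^{-L}$.*

*Proof.* By (A.1), $t(Z_t-\Delta)$ is at most the sum of the norms of three martingales. These are the centered sums of $\tilde x_\tau\tilde x_\tau^\top$ (in Frobenius norm), $y_{\tau,0}\tilde x_\tau$ and $y_{\tau,1}\tilde x_\tau$. Their increments have norm at most $2/p$ and conditional second moment at most $1/p$. The first claim follows from Minkowski's inequality.

For the second claim we use the Bernstein form of Pinelis (1994, Theorem 3.4). A Hilbert-valued martingale with increments bounded by $a$ and total conditional variance at most $b^2$ has norm at most $b\sqrt{2L}+2aL/3$ with probability at least $1-2e^{-L}$. Here this bound is at most $3L\sqrt{t/p}$. ∎

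**Lemma A.2.** *If $M\succeq\lambda I\succeq0$, $\|u\|\le2$ and $\beta>0$, then*
$$(\lambda+\beta)\|u\|\le\|Mu\|+2\beta,\qquad (\lambda+\beta)\,u^\top Mu\le(\|Mu\|+\beta)^2 .$$

*Proof.* Use $\lambda\|u\|\le\|Mu\|$, $\lambda u^\top Mu\le\|Mu\|^2$ and $u^\top Mu\le2\|Mu\|$. ∎

### A.1 Proof of Theorem 2.1

**Validity.** Consider the three events
$$Z_T\le\beta,\qquad \sum_t\Big(r_t-\sum_a\pi_t(a)\langle\theta_a,x_t\rangle\Big)\le\sqrt{2L_\alpha T},$$
$$\sup_{w\in\mathbb B^2}\sum_t\big(\mathbb Eh_w(\tilde x_t)-h_w(\tilde x_t)\big)\le4\sqrt T+\sqrt{2L_\alpha T}.$$
The first fails with probability at most $6e^{-L_\alpha}$ by Lemma A.1. The second fails with probability at most $e^{-L_\alpha}$ by the Azuma–Hoeffding inequality.

For the third, the $\tilde x_t$ are independent, $|h_w|\le1$ on $\mathbb B$, and $h_w=\langle u,\cdot\rangle+(1-2p_0)|\langle u',\cdot\rangle|$ for some $u,u'\in\mathbb B$. Symmetrization and contraction bound the expected supremum by $4\sqrt T$. McDiarmid's inequality then bounds the failure probability by $e^{-L_\alpha}$. All three events thus hold with probability at least $1-\alpha$.

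On the first event, $\Lambda\le\lambda_T+\beta$, and every $w\in\mathbb B^2$ satisfies
$$\|M_T(w_a-\theta_a)\|\le\|\hat M_Tw_a-\hat b_{T,a}\|+\beta .$$
By Cauchy–Schwarz and Lemma A.2,
$$\sum_t|\langle w_a-\theta_a,x_t\rangle|\le T\sqrt{(w_a-\theta_a)^\top M_T(w_a-\theta_a)}\le\frac T{\sqrt\Lambda}\big(\|\hat M_Tw_a-\hat b_{T,a}\|+2\beta\big).$$
By Jensen's inequality,
$$h_\theta(x_t)\le h_w(x_t)+\sum_a|\langle w_a-\theta_a,x_t\rangle|\le\mathbb Eh_w(\tilde x_t)+\sum_a|\langle w_a-\theta_a,x_t\rangle| .$$
Sum over $t$, apply the other two events and minimize over $w$. Since $4+2\sqrt2\le7$, this gives $\mathrm{Reg}\le\hat R$.

**Size.** Take $w=\theta$ in (2.2). We always have $\sum_a\|\hat M_T\theta_a-\hat b_{T,a}\|\le2Z_T$ and $\lambda_T+\beta\le\Lambda(2+Z_T/\beta)$. The penalty term is therefore at most
$$2T\psi_{\lambda_T}(\beta)\,(2+Z_T/\beta)^{3/2}.$$
Since $\mathbb EZ_T^2\le\beta^2$, its expectation is at most $11T\psi_{\lambda_T}(\beta)\le99L_\alpha\mathcal E_{\lambda_T}(p)$.

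Next, $\sum_t(h_\theta(\tilde x_t)-r_t)$ is the sum of $\mathrm{Reg}\ge0$, two centered terms with variance at most $T$ each, and
$$\sum_t\big(\mathbb Eh_\theta(\tilde x_t)-h_\theta(x_t)\big)\le\sum_t\mathbb E\big(|\langle\delta,\epsilon_t\rangle|-|m_t|\big)^+\le V_T .$$
The first inequality uses $\mathbb E|m+\xi|-m=2\mathbb E(m+\xi)^-$ for $m\ge0$ and centered $\xi$. The remaining terms are $O(\sqrt{L_\alpha T})$, and they are absorbed because $\mathcal E_{\lambda_T}(p)\ge\sqrt{T/2}$. ∎

## Appendix B. Analysis of `DGD`

### B.1 Proof of Theorem 2.2

Fix the epoch that starts after round $n$, and drop the subscript from $\beta_n,\gamma_n,\eta_n$. Put $D=\beta/(\lambda+\beta)$, so that $\eta=D/(n\beta)$ and $\gamma^2=\beta D$. Let $a_t^*$ be an optimal action for $x_t$, and define
$$\Gamma_t=\langle\theta_{a_t^*}-\theta_{\hat a_t},x_t\rangle\ge0,\qquad \Phi_t=\mathbb E\sum_a\|w_{t,a}-\theta_a\|^2 .$$

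**Initial distance.** The restart rule gives
$$\|M_n(w_{n+1,a}-\theta_a)\|\le\|\hat M_n\theta_a-\hat b_{n,a}\|+Z_n\le2Z_n .$$
By Lemma A.2, $\|w_{n+1,a}-\theta_a\|\le2(Z_n+\beta)/(\lambda+\beta)$. Lemma A.1 then gives $\Phi_{n+1}\le32D^2$.

**One step.** Since $\hat a_t$ is greedy,
$$\begin{aligned}\langle w_{t,\hat a_t}-\theta_{\hat a_t},\tilde x_t\rangle&\ge\langle w_{t,a_t^*}-\theta_{a_t^*},\tilde x_t\rangle+\langle\theta_{a_t^*}-\theta_{\hat a_t},\tilde x_t\rangle\\&\ge\langle w_{t,a_t^*}-\theta_{a_t^*},\tilde x_t\rangle+(1-\rho)\Gamma_t-v_t .\end{aligned}$$
Let $\mu_{t,a}=\langle w_{t,a}-\theta_a,x_t\rangle$. Unlike $\hat a_t$, the action $a_t^*$ does not depend on $\epsilon_t$, so the first term on the right has conditional mean $\mu_{t,a_t^*}$. Together with (A.1), this gives
$$\begin{aligned}\mathbb E\sum_a\langle g_{t,a},w_{t,a}-\theta_a\rangle&\ge\mathbb E\Big[\sum_a\mu_{t,a}^2+\gamma\mu_{t,a_t^*}\Big]-\Delta\sqrt{2\Phi_t}+\gamma\,\mathbb E[(1-\rho)\Gamma_t-v_t]\\&\ge-\frac{\gamma^2}4-\Delta\sqrt{2\Phi_t}+\gamma\,\mathbb E[(1-\rho)\Gamma_t-v_t].\end{aligned}$$

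Since $pn\ge1$, we have $\gamma\le2$. Hence $\|g_{t,a}\|\le5+|y_{t,a}|$ and $\mathbb E\sum_a\|g_{t,a}\|^2\le50/p$. Moreover,
$$\frac{\eta\gamma^2}2=\frac{D^2}{2n},\qquad 2\eta\Delta\sqrt{2\Phi_t}\le\frac{\Phi_t+2D^2}n,\qquad \frac{50\eta^2}p\le\frac{50D^2}{9n}.$$
Projection onto $\mathbb B$ does not increase the distance to $\theta_a$. Expanding the squared distance therefore yields
$$\Phi_{t+1}+2\eta\gamma\,\mathbb E[(1-\rho)\Gamma_t-v_t]\le\Big(1+\frac1n\Big)\Phi_t+\frac{9D^2}n .$$
At the last step of the epoch, $\Phi_{t+1}$ refers to the iterate before the restart.

**Summation.** Multiply by $(1+1/n)^{-(t-n)}\in[1/e,1]$ and telescope over the epoch. Since $D^2/(\eta\gamma)=n\gamma$,
$$(1-\rho)\sum_t\mathbb E\Gamma_t\le e\sum_t\mathbb Ev_t+56\,n\gamma_n .$$
Because $\beta_n\le3\sqrt{T/n}\,(\Delta+(pT)^{-1/2})$, we have $n\gamma_n\le3\sqrt{n/T}\,\mathcal E_\lambda(p)$. The sum of these bounds over epochs is geometric and is $O(\mathcal E_\lambda(p))$.

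By (2.1), each round after the warm-up has regret at most $2(p-p_0)+\Gamma_t$. The warm-up costs at most $2n_0=O(\mathcal E_\lambda(p))$. ∎

### B.2 Proof of Corollary 2.1

The function $\phi(n)=\min\{Tn^{-1/4},T(\lambda n)^{-1/2}\}$ is decreasing and satisfies $\phi(n_*)=n_*$. Hence
$$\mathfrak R_0=\phi(n_1)\le n_*,\qquad \mathfrak R_0/\sqrt2\le T\psi_\lambda(n_1^{-1/2})\le\mathfrak R_0 .\tag{B.1}$$
For $T\ge32$, the choice $p=n_1/T$ is admissible. The quantity $(p-p_0)T$ is zero if $p_0T\ge n_*$, and is at most $n_*=\mathfrak R_0$ otherwise. Subadditivity gives $\mathcal E_{\lambda_T}(p)\le\mathcal E_\lambda(p)\le\mathfrak R$. The claim now follows from Theorems 2.1 and 2.2. ∎

## Appendix C. Analysis of the lower bound

From here on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\rho$.

### C.1 A two-point lemma

A *population* consists of a law for $(x,\tilde x)$ and a vector $\delta$. Rounds are drawn i.i.d. from this law. Action 0 pays zero, and action 1 pays $Y\in\{\pm1\}$ with conditional mean $m=\langle\delta,x\rangle$. Conditioning on $(x_t)_{t\le T}$ gives an instance with $\theta_0=0$ and $\theta_1=\delta$.

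**Lemma C.1.** *Consider an algorithm that is honest on a class $\mathcal I$. Let $P_0,P_1$ be populations with parameters $\delta^{(0)},\delta^{(1)}$ and the same reported covariance. Assume the following.*

*(a) Under each population, the instance belongs to $\mathcal I$ with probability at least $0.99$. Under $P_0$, Assumption 2.3 holds and $|m|\ge\underline m>0$.*

*(b) The law of $(\tilde x,Y)$ under $P_i$ is within total variation $0.01/T$ of a law $Q_i$. The laws $Q_0,Q_1$ have the same $\tilde x$-marginal, and $f_i=\mathbb E_{Q_i}[Y\mid\tilde x]$ satisfy*
$$|f_i|\le\tfrac12,\qquad |f_1-f_0|\le\kappa\,1\{\langle\delta^{(0)},\tilde x\rangle<0\}.$$

*(c) Under $P_1$, $\mathbb E\min\{\mathbb E[m^+\mid\tilde x],\mathbb E[m^-\mid\tilde x]\}\ge2b$, where $bT\ge40$.*

*If $P_0(\mathrm{Reg}\le R)\ge0.8$ and $\kappa^2(p_0T+R/\underline m)\le0.01$, then $P_0(\hat R\ge bT/2)\ge1/2$.*

*Proof.* Let
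$$W_t=\sum_{\tau\le t}\pi_\tau(1)\,1\{\langle\delta^{(0)},\tilde x_\tau\rangle<0\},\qquad n=p_0T+R/\underline m,\qquad E=\{\hat R<bT/2,\ W_T\le n\}.$$

Under $P_1$, each summand of (2.1) lies in $[0,1]$. By (c) and $p_0\le1/4$, its conditional mean given the past is at least $b$. Thus $\mathbb Ee^{-\mathrm{Reg}}\le e^{-(1-1/e)bT}$, which gives $P_1(\mathrm{Reg}<bT/2)\le e^{-bT/8}\le0.01$. Honesty and (a) imply $P_1(E)\le0.12$.

Replacing $P_i$ by $Q_i$ changes the probability of $E$ by at most $0.01$. Now stop the algorithm just before it plays in the first round with $W_t>n$. The stopped transcript determines $E$. By the chain rule, the Kullback–Leibler divergence between its laws under $Q_0$ and $Q_1$ is at most $\frac43\kappa^2n$. Pinsker's inequality gives $P_0(E)\le0.12+0.02+0.09=0.23$.

Under $P_0$, $\langle\delta^{(0)},\tilde x_t\rangle<0$ implies $m_t\le-\underline m$. By (2.1), $W_T\le p_0T+\mathrm{Reg}/\underline m$, so $P_0(W_T>n)\le0.2$. Hence $P_0(\hat R<bT/2)\le0.43$. ∎

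Let $B$ be the supremum of $\mathbb E\hat R$ over the instances in $\mathcal I$ that satisfy Assumption 2.3. We may assume it is finite. Honesty and Markov's inequality give $P_0(\mathrm{Reg}>20B)\le0.01+0.1+0.05$. Under (a)–(c), the lemma therefore shows that
$$\kappa^2(p_0T+20B/\underline m)\le0.01\quad\Longrightarrow\quad B\ge0.49\cdot bT/2 .\tag{C.1}$$

### C.2 The two populations

Fix $\ell\in(0,1/2]$ and $0<\varepsilon\le c\ell$, with $c$ sufficiently small. Let $s=\rho/2$, $\mathcal U_+=\{1-s,1+s\}$ and $\mathcal U_-=-\mathcal U_+$.

**The population $P_0$.** There are six types $j$, each with probability $q_j=1/6$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_j$ | $1+\frac s2$ | $1-\frac s2$ | $-1+\frac s2$ | $-1-\frac s2$ | $-1+\frac s2$ | $-1-\frac s2$ |
| $z_j$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(\ell,0)$ | $(0,\ell)$ |

Given $j$, draw the following independently.

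- Draw $\tilde u$ from $K_j$, the law with mean $u_j$ on $\mathcal U_+$ if $j\le2$, and on $\mathcal U_-$ otherwise. Its weights are $1/4$ and $3/4$, and its variance is $3s^2/4$.
- Draw $\tilde z$ from $H_j$, the product law on $\{-1,0,1\}^2$ with mean $z_j$ and coordinate variances $1/2$. A coordinate with mean $z$ equals $\pm1$ with probability $(\frac12+z^2\pm z)/2$. Thus $H_j\ge1/64$ and $H_j-H_1=O(\ell)$ pointwise.
- Draw $\zeta$ uniformly from $\{\pm d^{-1/2}\}^{d-4}$.

Set
$$x=\tfrac13(1,u_j,z_j,\zeta),\qquad \tilde x=\tfrac13(1,\tilde u,\tilde z,\zeta),\qquad \delta^{(0)}=(0,\tfrac12,0,\dots,0).$$
Then $\|\tilde x\|\le1$, and all types have the same error covariance $\Sigma$, which we report to the agent. Type $j$ has mean reward $m_j=u_j/6$, so we may take $\underline m=1/8$. Assumption 2.3 holds because $|\tilde u-u_j|\le3\rho/4\le\rho|u_j|$.

**The population $P_1$.** We perturb $P_0$ in three steps and mark the new quantities with primes. Anything not mentioned is unchanged.

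*Step 1: let type 1 cross zero.* Let $K_1'$ be the law on $\{-1-s\}\cup\mathcal U_+$ with mean $u_1'=u_1+\varepsilon$ and variance $3s^2/4$. The moment equations determine its three weights. Integrating $(\tilde u-1)^2-s^2$ gives
$$K_1'(-1-s)=\frac{\varepsilon(s+\varepsilon)}{4+4s}.$$
The other two weights are within $O(\varepsilon)$ of $1/4$ and $3/4$, so all three are positive.

*Step 2: restore the law of the predictions.* The laws $K_1,\dots,K_4$ form a basis of the functions on $\mathcal U_+\cup\mathcal U_-$. We can therefore choose $q_1',\dots,q_4'$ so that
$$\sum_{j\le4}q_j'K_j'=\sum_{j\le4}q_jK_j .\tag{C.2}$$
This equation also preserves the total mass.

*Step 3: restore the mean reward given $\tilde u$.* We require
$$\sum_{j\le6}q_j'm_j'K_j'=\sum_{j\le6}q_jm_jK_j .\tag{C.3}$$
The two equations on $\mathcal U_+$ determine $m_1'$ and $m_2'$. Let $A(u)=A_0+A_1u$ satisfy $A(u_j')=m_j'$ for $j=1,2$, and set $m_j'=A(u_j)$ for $j=3,4$. The two equations on $\mathcal U_-$ then determine $m_5'$ and $m_6'$.

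Each linear system above is an $O(\varepsilon)$ perturbation of an invertible system that depends only on $s$. Hence $q_j'=1/6+O(\varepsilon)$, $m_j'=m_j+O(\varepsilon)$ and $(A_0,A_1)=(0,1/6)+O(\varepsilon)$. The new mean rewards are linear in the true context, with parameter
$$\delta^{(1)}=3\Big(A_0,\ A_1,\ \frac{m_5'-A(u_5)}\ell,\ \frac{m_6'-A(u_6)}\ell,\ 0,\dots,0\Big)=\delta^{(0)}+O(\varepsilon/\ell)\in\mathbb B .$$
Every type still has an unbiased error with covariance exactly $\Sigma$.

**Condition (b).** Take $Q_i$ to be the exact law under $P_i$. Since $H_1=\dots=H_4$, equation (C.2) shows that $(\tilde u,\tilde z)$ has the same law in both populations. Each of its atoms has mass at least $c$.

Let $F_0=\sum_jq_jm_jK_j\otimes H_j$, and define $F_1$ in the same way with primes. Then $f_i$ equals $F_i$ divided by the common probability mass function. Subtracting the product of (C.3) with $H_1$ gives
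$$F_1-F_0=\frac16\sum_{j=5,6}(m_j'-m_j)\,K_j\otimes(H_j-H_1).\tag{C.4}$$
This is zero when $\tilde u\in\mathcal U_+$ and is $O(\varepsilon\ell)$ otherwise. Thus (b) holds with $\kappa=C\varepsilon\ell$.

**Condition (c).** At $\tilde u=-1-s$, types 1 and 4 each have mass at least $c\varepsilon$, and they have the same law of $(\tilde z,\zeta)$. Their mean rewards have opposite signs and are bounded away from zero. Thus we may take $b=c\varepsilon$.

**Condition (a).** In both populations, the vector $\xi=(1,u,z/\ell,\sqrt d\,\zeta)$ satisfies $\|\xi\|^2\le Cd$. It also satisfies $\mathbb E\xi\xi^\top\succeq cI$, because types 1, 2, 5 and 6 span the first four coordinates.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, whose expectation has smallest eigenvalue $\mu$. The smallest eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8a)}$. For $d\le T^{2/5}$ and large $T$, a union bound shows that, with probability at least $0.99$,
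$$M_t\succeq c\min\{\ell^2,1/d\}\,I\qquad\text{for all }t\ge\sqrt T.\tag{C.5}$$

**A variant with inexact variance.** Start from $P_1$. For each value $\omega$ of $(\tilde u,\tilde z)$ with $\tilde u\in\mathcal U_-$, move the signed mass
$$\frac{(F_0-F_1)(\omega)}{m_5'-m_6'}=O(\varepsilon\ell)$$
from the cell (type 6, $\omega$) to the cell (type 5, $\omega$). This is possible because $m_5'-m_6'=s/6+O(\varepsilon)$ and both cells have mass at least $c$. Keep all the values $m_j'$. The law of $(\tilde x,Y)$ is now exactly its law under $P_0$.

Redefine the true contexts of types 5 and 6 as their new conditional means of $\tilde x$. These means and the corresponding covariances change by $O(\varepsilon\ell)$. In particular, the matrix with rows $z_5,z_6$ becomes $\ell(I+O(\varepsilon))$. We can therefore solve again for the third and fourth coordinates of $\delta^{(1)}$, so that types 5 and 6 have mean rewards $m_5'$ and $m_6'$. These coordinates remain $O(\varepsilon/\ell)$, and the other types are unaffected.

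For this variant, $\kappa=0$, $b=c\varepsilon$, and (C.5) still holds. The reported covariance $\Sigma$ is accurate to within $C\varepsilon\ell$.

### C.3 Proofs of Theorem 2.3 and Corollary 2.2

For $\beta\in[T^{-1/2},1]$, choose
$$\ell=\min\{\tfrac12,\ C_1\sqrt{\lambda+\beta}\},\qquad \varepsilon=c_2\beta/\ell,$$
with $C_1$ large and $c_2$ small. Then $\varepsilon\ell=c_2\beta$, $\varepsilon/\ell\le4c_2$ and $b\ge c\psi_\lambda(\beta)$. In particular, $bT\ge40$ for large $T$. Since $\lambda\le c/d$, the bound (C.5) implies Assumption 2.2.

**The term $\mathfrak R_0$.** If $B\ge n_*$, then $B\ge\mathfrak R_0$ by (B.1). Otherwise, $p_0T+20B/\underline m\le161n_1$. Take $\beta=n_1^{-1/2}$. For small $c_2$, the hypothesis of (C.1) holds, so
$$B\ge cT\psi_\lambda(n_1^{-1/2})\ge c\,\mathfrak R_0/\sqrt2 .$$

**The term $T\psi_\lambda(\Delta)$.** If $\Delta<T^{-1/2}$, this term is at most $\mathfrak R_0$. Otherwise, take $\beta=\Delta$ and use the variant with inexact variance. The report is valid for small $c_2$, and $\kappa=0$. Hence (C.1) gives $B\ge cT\psi_\lambda(\Delta)$. This proves Theorem 2.3.

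For Corollary 2.2, take $P_0$ with $d=4$ and $\ell=1/2$. Apply Lemma C.1 with $R=5\,\mathbb E_{P_0}\mathrm{Reg}$ and $\varepsilon=c(1+p_0T+\mathbb E_{P_0}\mathrm{Reg})^{-1/2}$. ∎

## Appendix D. Analysis with i.i.d. errors

We prove Theorem 2.4 by moving a rare Poisson jump from the context into the error. Gaussian variance is moved in the opposite direction, so that the error variance is unchanged.

**The two populations.** Let $L=\log T$, $\sigma=\rho/(8L)$, $\ell\in(0,1]$ and $0<\varepsilon\le c\ell/L^2$. Take independent variables
$$N_1\sim\mathrm{Poi}(1-\varepsilon),\quad J\sim\mathrm{Poi}(\varepsilon),\quad N_2\sim\mathrm{Poi}(1),\quad G_1,G_2,G_3\sim\mathcal N(0,1),$$
each conditioned to have absolute value at most $L$. Put
$$N=N_1+J+N_2,\qquad \chi=\frac{4\,\mathrm{Var}(J)}{\sigma^2\,\mathrm{Var}(G_2)},\qquad \nu=1-\frac{1-\varepsilon}{1+\chi}.$$
Both $\chi$ and $\nu$ are $O(\varepsilon L^2)$, so we may assume they are at most $1/2$. Define
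$$\begin{aligned}P_0:\quad&u=1-2N+\sigma G_1,&&\tilde u=u+\sigma G_2,\\ P_1:\quad&u=1-2(N_1+N_2+\mathbb EJ)+\sigma\sqrt{1+\chi}\,G_1,&&\tilde u=u+\sigma\sqrt{1-\chi}\,G_2-2(J-\mathbb EJ).\end{aligned}$$
In both populations, let $z=\ell N_2$, $\tilde z=z+G_3$, and
$$x=\frac{(1,u,z,\zeta)}{10L},\qquad \tilde x=\frac{(1,\tilde u,\tilde z,\zeta)}{10L},$$
where $\zeta$ is independent and uniform on $\{\pm d^{-1/2}\}^{d-3}$. Then $\|\tilde x\|\le1$. The error is centered and independent of $x$. By the choice of $\chi$, it has exactly the same covariance in both populations.

Under $P_0$, let $20Lm=u$, so that $\delta^{(0)}=(0,\frac12,0,\dots,0)$. Since $|u|\ge7/8$ and $|\tilde u-u|\le\rho/8$, Assumption 2.3 holds and $\underline m=c/L$. Under $P_1$, let
$$20Lm=1+\frac{\sigma\sqrt{1+\chi}\,G_1-2N_1}{1+\chi}-2(1+\nu)N_2 .$$
The right side equals $u/(1+\chi)$ plus an affine function of $N_2=z/\ell$ with coefficients $O(\varepsilon L^2)$. Hence $m$ is linear in $x$, with $\delta^{(1)}=\delta^{(0)}+O(\varepsilon L^2/\ell)\in\mathbb B$.

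**Condition (b).** Temporarily remove the truncation, keeping all constants fixed. In both populations, $\tilde u=1-2N+G$, where $G\sim\mathcal N(0,2\sigma^2)$ is independent of the counts. Gaussian regression and Poisson thinning give
$$\mathbb E_i[20Lm\mid N,N_2,G,G_3]=1-2N+\frac G2+2\nu(N-2N_2)\,1\{i=1\}.\tag{D.1}$$

Let $\mathcal G=\{N\le L,\ |G|\le\frac12,\ |\tilde z|\le L\}$. On $\mathcal G$, the prediction determines $(N,G,\tilde z)$, and $\tilde u<0$ exactly when $N\ge1$. Define $Q_i$ by drawing $\tilde x$ conditionally on $\mathcal G$ and giving $Y$ the mean $f_i=\mathbb E_i[m\mid N,G,\tilde z]$. By (D.1), $|f_i|\le1/2$.

Given $N$, the variable $N_2$ is binomial with parameters $N$ and $1/2$, so $N-2N_2$ is centered. Conditioning also on $\tilde z$ multiplies the binomial weights by $\exp(\ell N_2\tilde z-\ell^2N_2^2/2)$. On $\mathcal G$, this exponent has absolute value at most $2\ell L^2$. Therefore
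$$\big|\mathbb E[N-2N_2\mid N,\tilde z]\big|\le CN\min\{1,\ell L^2\}.$$
By (D.1), $f_1-f_0$ vanishes when $N=0$, and is at most $\kappa=C\varepsilon\ell L^4$ in absolute value otherwise.

It remains to compare $P_i$ with $Q_i$. Under either law, the probability of $\{\tilde x\in S,\ Y=\pm1\}$ is a conditional expectation of $1\{\tilde x\in S\}(1\pm m)/2$ in the untruncated model. For $P_i$ we condition on the truncation event, and for $Q_i$ on $\mathcal G$. Poisson and Gaussian tail bounds show that both events have probability $1-T^{-\omega(1)}$. Since $\mathbb Em^2=O(1)$, Cauchy–Schwarz bounds the total variation distance by $T^{-\omega(1)}$. This proves (b).

**Condition (c).** Under $P_1$, the events $\{J=1,\ N_1=N_2=0\}$ and $\{N_1=1,\ J=N_2=0\}$ each have probability at least $c\varepsilon$, and they induce the same law of $\tilde x$. On the first, $20Lm\ge7/8$. On the second, $20Lm\le9/8-4/3<0$. Thus we may take $b=c\varepsilon/L$.

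**Condition (a).** The vector $\xi=(1,u,N_2,\sqrt d\,\zeta)$ satisfies $\mathbb E\xi\xi^\top\succeq cI$ and $\|\xi\|^2\le d+CL^2$ in both populations. As in (C.5), with probability at least $0.99$,
$$M_t\succeq cL^{-2}\min\{\ell^2,1/d\}\,I\qquad\text{for all }t\ge\sqrt T .$$

**Conclusion.** Choose
$$\beta=n_1^{-1/2},\qquad \ell=\min\{1,\ C_1L\sqrt{\lambda+\beta}\},\qquad \varepsilon=\frac{c_2\beta}{\ell L^5}.$$
Then $\varepsilon L^2/\ell\le c_2$, and the preceding eigenvalue bound implies Assumption 2.2. Also $\kappa\le Cc_2\beta/L$ and $b\ge c\psi_\lambda(\beta)/L^7$, so $bT\ge40$ for large $T$.

If $B\ge n_*$, the theorem follows from (B.1). Otherwise, $p_0T+20B/\underline m\le CLn_1$, so the hypothesis of (C.1) holds for small $c_2$. Together with (B.1), this gives $B\ge c\,\mathfrak R_0/L^7$. ∎
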